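# Online Minimum-Correction Orthonormalization: Lower Bounds, Algorithms and Column Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely the minimum correction that orthonormalizes a real $m\times n$ matrix ($m\ge n\ge2$) can be approached when each column must be finalized before the next one is seen. We measure a method by the worst-case ratio of its squared Frobenius correction to the minimum, in exact arithmetic. For deterministic methods, the optimal ratio is exactly $n+\sqrt{n(n-1)}$, and Gram–Schmidt attains it. For randomized methods, with the input fixed in advance and the squared correction taken in expectation, the optimal ratio is $\ln\frac{m}{m-n+1}$ up to an additive absolute constant. We attain it by adding Gaussian noise shaped by a regularized Cholesky factor. In particular, the ratio is bounded for $m\ge2n$, however ill-conditioned the input is. For a general positive definite second-moment target, the ratios grow by at most its condition number, and this linear growth does occur. Lastly, we allow the columns of a full-rank matrix to be reordered before Gram–Schmidt. Column pivoting has ratio $\Theta(n^{1/4})$, while a random order and the best order both have ratio $\Theta(\log n)$.

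## 1 Introduction

A real matrix $U\in\mathcal M_{m\times n}$ with columns $u_1,\dots,u_n$ has the second-moment matrix $P=U^TU$. Lin (2020) studies the smallest change of $U$ that turns $P$ into a prescribed symmetric positive definite (SPD) matrix $\tilde P$. For $\tilde P=I$, an optimizer is the orthogonal polar factor $\tilde U_*$ (Fan and Hoffman, 1955), and the squared minimum correction is

$$\omega(U)=\min_{V^TV=I}\|V-U\|_F^2=\sum_{i=1}^n(\sigma_i-1)^2, \tag{1.1}$$

where $\sigma_1\le\dots\le\sigma_n$ are the singular values of $U$. We assume $m\ge n\ge2$ and abbreviate $\omega(U)$ to $\omega$.

Each column of $\tilde U_*$ generally depends on all of $U$. The orthogonal QR factor $Q$ gives up optimality, but its first $k$ columns depend only on $u_1,\dots,u_k$. Lin (2020, sec. 3.3) compares the two through a bound of Sun (1995), quoted from Higham (1997):

$$\|Q-U\|_F\le\frac{1+\|U\|_2}{\sqrt2\,(1-\|P-I\|_2)}\,\|\tilde U_*-U\|_F
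\qquad\text{if }\|P-I\|_2<1. \tag{1.2}$$

Lin also notes that the dependence of $Q$ on the column order can be exploited. This raises three questions. How far from minimal can the QR correction be? Can another column-by-column method do better? How much does reordering help?

Precisely, an *online rule* knows $m$ and $n$ and outputs orthonormal vectors $q_1,\dots,q_n$, where $q_k$ depends only on $u_1,\dots,u_k$ and possibly on internal randomness. Its *ratio* is the least $\rho$ such that

$$\mathbb E\|Q-U\|_F^2\le\rho\,\omega(U)\qquad\text{for every fixed }U\in\mathcal M_{m\times n}. \tag{1.3}$$

We use the same term for methods that reorder the columns. Ratios always compare squared norms.

The closest earlier results are (1.2) and a bound of Chandrasekaran and Ipsen (1994), who show that the QR correction is at most $5\sqrt n$ times the minimum when the columns have unit length. Li and Gu (2017) expand the Gram–Schmidt factor around nearly orthonormal inputs. These works analyze one algorithm. To our knowledge, the best possible online rule has not been determined.

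Our online lower bounds adapt two inputs from online metric matching. One gives the deterministic ratio $2n-1$ there (Kalyanasundaram and Pruhs, 1993; Khuller et al., 1994), and the other gives a harmonic lower bound for randomized algorithms (see Meyerson et al., 2006). Matching algorithms do not supply our upper bounds, since a near dependence can build up gradually across many columns.

In section 2, we solve the deterministic problem exactly and prove the randomized lower bound. In section 3, we attain that bound up to an additive constant and treat general targets. In section 4, we study reordering. Table 1 collects the results.

| Method | Worst-case ratio | Theorem |
|---|---|---|
| Best deterministic online rule (Gram–Schmidt) | $n+\sqrt{n(n-1)}$ | 2.2 |
| Best randomized online rule | $\ln\frac{m}{m-n+1}+O(1)$ | 3.2 |
| Gram–Schmidt in a random or the best order | $\Theta(\log n)$ | 4.1 |
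| Gram–Schmidt with column pivoting | $\Theta(n^{1/4})$ | 4.2 |

*Table 1: Ratios to the squared minimum correction. The last two rows assume full column rank. All implied constants are absolute.*

Throughout, $|\cdot|$ is the Euclidean norm, $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product, and $U_k=[u_1,\dots,u_k]$. Deleting columns in (1.1) shows that $\omega(U_k)\le\omega(U)$. We set

$$L=\ln\frac{m}{m-n+1},\qquad H_n=\sum_{j=1}^n\frac1j .$$

## 2 Theory of Online Orthonormalization

### 2.1 A Determinant Bound on the Gram–Schmidt Correction

A Gram–Schmidt step chooses $q_k$ as a closest unit vector to $u_k$ among those orthogonal to $q_1,\dots,q_{k-1}$. If $u_k$ lies in their span, any fixed convention breaks the tie. This gives $U=QR$, where $R$ is upper triangular with diagonal entries $r_k\ge0$ and $\prod_k r_k=\prod_i\sigma_i$. Moreover,

$$\|Q-U\|_F^2=\|R-I\|_F^2=\operatorname{tr}P+n-2\sum_kr_k
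=\sum_k\left[(1-r_k)^2+P_{kk}-r_k^2\right]. \tag{2.1}$$

For full-rank $U$, the inequality $r\ge1+\ln r$ bounds (2.1) by

$$\Phi(P)=\operatorname{tr}P-n-\ln\det P=\sum_i(\sigma_i^2-1-2\ln\sigma_i).$$

This step is the Gaussian case of the triangular transport argument of Talagrand (1996). To compare $\Phi$ with $\omega$, write

$$\sigma^2-1-2\ln\sigma=(\sigma-1)^2\left(1+2\int_0^1\frac{t\,dt}{1-t+t\sigma}\right).$$

The denominator is at least $\min(1,\sigma)$, which proves the following lemma.

**Lemma 2.1 (Well-conditioned inputs).** *If $\sigma_1\ge s$ with $0<s\le1$, then Gram–Schmidt satisfies*

$$\|Q-U\|_F^2\le\Phi(P)\le(1+1/s)\,\omega(U).$$

This already implies (1.2). Indeed, for $s=\min(1,\sigma_1)$, the square of the factor in (1.2) is at least $(1+s)^2/(2s^4)\ge1+1/s$.

### 2.2 The Exact Ratio of Deterministic Rules

We now remove the assumption on $\sigma_1$. Let $M_0$, $M_1$ and $M_2$ be the geometric, arithmetic and quadratic means of the singular values, and put $\lambda=\sqrt{1-1/n}$. By (1.1), (2.1) and the arithmetic–geometric mean inequality for the $r_k$,

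$$\omega=n(M_2^2+1-2M_1),\qquad \|Q-U\|_F^2\le n(M_2^2+1-2M_0).$$

Kober (1958) proved that nonnegative numbers $x_1,\dots,x_n$ satisfy

$$\sum_ix_i-n\Big(\prod_ix_i\Big)^{1/n}\le\sum_{i<j}\big(\sqrt{x_i}-\sqrt{x_j}\big)^2 .$$

Taking $x_i=\sigma_i^2$ and then using $M_2\ge M_0$, we obtain

$$M_1^2\le\lambda^2M_2^2+(1-\lambda^2)M_0^2\le\big(\lambda M_2+(1-\lambda)M_0\big)^2 .$$

Since $2M_2\le M_2^2+1$, it follows that

$$(1-\lambda)(M_2^2+1-2M_0)\le(1-\lambda)(M_2^2+1)+2\lambda M_2-2M_1\le M_2^2+1-2M_1 .$$

Hence the ratio of Gram–Schmidt is at most $1/(1-\lambda)=n+\sqrt{n(n-1)}$.

Conversely, fix any deterministic online rule and feed it

$$u_1=0,\qquad u_{k+1}=q_k/\lambda\quad(1\le k<n). \tag{2.2}$$

Orthogonality of the outputs gives $\|Q-U\|_F^2=1+(n-1)(1+\lambda^{-2})=2n$. The singular values of $U$ are $0,1/\lambda,\dots,1/\lambda$, so $\omega=2n(1-\lambda)$. The two bounds therefore agree.

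**Theorem 2.2 (Optimal deterministic ratio).** *For every $U\in\mathcal M_{m\times n}$, Gram–Schmidt satisfies*

$$\|Q-U\|_F^2\le\left(n+\sqrt{n(n-1)}\right)\omega(U).$$

*For each $m\ge n\ge2$, no deterministic online rule has a smaller ratio.*

### 2.3 A Lower Bound for Randomized Rules

The input (2.2) is built from the outputs, so it cannot be fixed in advance against a randomized rule. Instead, let $u_1=0$ and let $u_2,\dots,u_n$ be a uniformly random orthonormal system, independent of the rule. Then $\omega=1$.

Fix $k\ge2$ and condition on the first $k-1$ inputs and outputs. The vector $u_k$ is uniform on the unit sphere of $E=\{u_2,\dots,u_{k-1}\}^\perp$, which has dimension $m-k+2$. Let $\Pi$ and $\Pi_E$ be the orthogonal projectors onto $\operatorname{span}(q_1,\dots,q_{k-1})$ and $E$. Their ranks sum to $m+1$, so their ranges share a line and $\operatorname{tr}(\Pi\Pi_E)\ge1$. As $\Pi q_k=0$,

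$$\mathbb E|q_k-u_k|^2\ge\mathbb E|\Pi u_k|^2=\frac{\mathbb E\operatorname{tr}(\Pi\Pi_E)}{m-k+2}\ge\frac1{m-k+2}. \tag{2.3}$$

The first column contributes $1$. Some fixed input is at least as costly as the average, which gives the next result.

**Theorem 2.3 (Randomized lower bound).** *Every randomized online rule has ratio at least*

$$1+\sum_{j=m-n+2}^m\frac1j\ \ge\ L .$$

**Remark 1.** Both lower bounds hold as suprema over full-rank inputs. In (2.2), perturb each column by at most $\varepsilon$ to keep the columns independent. In section 2.3, take $u_1=\varepsilon e_1$. Then let $\varepsilon\to0$.

**Remark 2.** If the input may react to earlier outputs, then (2.2) applies to randomized rules too. The improvement in the next section thus requires an input fixed in advance.

## 3 An Algorithm that Attains the Randomized Lower Bound

### 3.1 General Strategy

By lemma 2.1, Gram–Schmidt is far from optimal only when $U$ has small singular values. Gaussian noise is a familiar way to lift them (see Sankar et al., 2006). Here the noise must meet three requirements: its squared size must be $O(\omega)$, it must act on every near-null vector of $U$, and it must be computable online. The Cholesky factor of a regularized second-moment matrix meets all three.

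**Perturbed Gram–Schmidt.**

1. Let $T$ be the upper triangular Cholesky factor of $(I+P)/2$, and put $W=T-I$.
2. Draw $G\in\mathcal M_{m\times n}$ with independent $\mathcal N(0,1/m)$ entries.
3. Output the Gram–Schmidt factor $Q$ of $\hat U=U+GW$.

The $k$th column $w_k$ of $W$ depends only on $u_1,\dots,u_k$, so this is an online rule. Its first $k$ outputs are those of the same algorithm run on $U_k$. It takes $O(mn^2)$ operations and returns $U$ unchanged if $U^TU=I$. It differs from the randomized Gram–Schmidt process of Balabanov and Grigori (2022), which orthogonalizes with respect to a sketched inner product.

### 3.2 Analysis with Three Spare Dimensions

In this subsection, we assume $d=m-n+1\ge4$ and also allow $n=1$. Write

$$\Sigma=W^TW,\qquad \bar P=P+\Sigma,\qquad \hat P=\hat U^T\hat U,\qquad \hat U=Q\hat R .$$

Step 2 below shows that $\hat U$ has full rank almost surely. Since $\langle Q,\hat U\rangle=\operatorname{tr}\hat R\ge n+\frac12\ln\det\hat P$, we have

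$$\|Q-U\|_F^2\le\operatorname{tr}P-n-\ln\det\hat P+2\langle Q,GW\rangle. \tag{3.1}$$

We will bound the determinant and the cross term separately.

**Step 1: The noise is small and covers the near-null vectors.** The singular values of $T$ are $\sqrt{(1+\sigma_i^2)/2}$. They are at least $1/\sqrt2$ and differ from $1$ by at most $|\sigma_i-1|/\sqrt2$. Lemma 2.1 applied to $T$ gives

$$\|W\|_F^2\le\tfrac12(1+\sqrt2)\,\omega\le2\omega. \tag{3.2}$$

If $z$ is a unit vector with $|Uz|\le1/2$, then $|Wz|\ge1-|Tz|\ge1-\sqrt{5/8}>1/5$. Hence $\bar P\succeq I/25$.

The stacked matrix $\begin{bmatrix}U\\W\end{bmatrix}$ has second-moment matrix $\bar P$ and lies within squared distance $3\omega$ of $\begin{bmatrix}\tilde U_*\\0\end{bmatrix}$. Lemma 2.1 with $s=1/5$ therefore yields

$$\operatorname{tr}P-n-\ln\det\bar P\le\Phi(\bar P)\le18\,\omega. \tag{3.3}$$

**Step 2: Reduction to independent columns.** Choose $Z=[z_1,\dots,z_n]$ such that

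$$Z^T\bar PZ=I,\qquad Z^TPZ=\operatorname{diag}(p_1,\dots,p_n),\qquad 0\le p_1\le\dots\le p_n\le1 .$$

The vectors $Uz_i$ are mutually orthogonal, and so are the vectors $Wz_i$. Thus $Y=\hat UZ$ has independent columns of the form

$$y_i=\sqrt{p_i}\,a_i+\sqrt{1-p_i}\,g_i, \tag{3.4}$$

where the $a_i$ are fixed and orthonormal and the $g_i$ are independent $\mathcal N(0,I/m)$ vectors. The noiseless columns are orthonormal and the others have densities, so $Y$ has full rank almost surely. Furthermore,

$$\det\hat P=\det\bar P\,\det(Y^TY),\qquad
\sum_i(1-p_i)=\operatorname{tr}(\Sigma\bar P^{-1})\le50\,\omega. \tag{3.5}$$

A small $p_i$ forces a small $\sigma_i$. Suppose $p_i\le1/100$, and let $z$ be a unit vector in $\operatorname{span}(z_1,\dots,z_i)$. Then

$$|Uz|^2\le p_i\big(|Uz|^2+|Wz|^2\big),\qquad |Wz|\le1+|Tz|\le2+|Uz| .$$

These give $|Uz|\le\sqrt{p_i}\,(2+2|Uz|)$. By the min–max characterization of singular values,

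$$p_i\le\tfrac1{100}\quad\Longrightarrow\quad\sigma_i\le\tfrac52\sqrt{p_i}\le\tfrac14. \tag{3.6}$$

**Step 3: The determinant.** Let $\Pi_i$ project onto the orthogonal complement of all columns of $Y$ other than $y_i$. It has rank $d$, and $\det(Y^TY)$ is $|\Pi_iy_i|^2$ times a factor that does not involve $y_i$. By (A.1) in appendix A, replacing $y_i$ by either nonzero term of (3.4) cannot increase $\mathbb E\ln\det(Y^TY)$.

Set $\tau=d/(4m)$. One column at a time, keep only the first term of (3.4) if $p_i\ge\tau$, and only the second if $p_i<\tau$. In the resulting matrix, eliminate the deterministic columns first. Each contributes $\ln p_i$ to the log-determinant. Each remaining column is a centered Gaussian projected onto at least $d$ dimensions. By (A.1), its expected contribution is at least

$$\ln\frac{(d-2)(1-p_i)}{m}\ge\ln\tau .$$

Therefore,

$$-\mathbb E\ln\det(Y^TY)\le\sum_i\ell_i,\qquad \ell_i=\min\{\ln(1/p_i),\ L+\ln4\}.$$

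If $p_i>1/100$, then $\ell_i\le5(1-p_i)$. Otherwise, (3.6) and $1\le(1-\sigma_i)^2+2\sigma_i$ give

$$\ell_i\le(L+\ln4)(1-\sigma_i)^2+5\sqrt{p_i}\ln(1/p_i)\le L(1-\sigma_i)^2+5(1-p_i).$$

The last inequality uses $\sqrt p\,\ln(1/p)<1/2$ for $p\le1/100$. Summing and using (3.5), we find

$$-\mathbb E\ln\det(Y^TY)\le L\,\omega_0+250\,\omega,\qquad
\omega_0=\sum_{\sigma_i\le1/4}(1-\sigma_i)^2. \tag{3.7}$$

**Step 4: An inverse moment.** We claim that

$$\mathbb E\big[(Y^TY)^{-1}\big]_{ii}=\mathbb E|\Pi_iy_i|^{-2}\le\frac{2m}{d-2}. \tag{3.8}$$

For $p_i\le1/2$, this follows directly from (A.2). For $p_i>1/2$, (A.2) bounds the left side by $2\,\mathbb E|\Pi_ia_i|^{-2}$.

In the latter case, write the matrix of the other columns as $Y'+a_ib^T$ with $a_i^TY'=0$. The entries $b_j\sim\mathcal N(0,(1-p_j)/m)$ are independent of each other and of $Y'$. The Sherman–Morrison formula gives

$$|\Pi_ia_i|^{-2}=1+b^T(Y'^TY')^{-1}b .$$

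The matrix $Y'$ again has the form (3.4), with $m$ and $n$ both reduced by one, so its value of $d$ is unchanged. For $p_j<1$, (A.2) gives $\mathbb E[(Y'^TY')^{-1}]_{jj}\le m/((d-2)(1-p_j))$, while $b_j=0$ for $p_j=1$. Hence

$$\mathbb E|\Pi_ia_i|^{-2}\le1+\frac{n-1}{d-2}=\frac{m-2}{d-2},$$

which proves (3.8). Together with (3.5), it yields

$$\mathbb E\|W\hat R^{-1}\|_F^2=\sum_i(1-p_i)\,\mathbb E\big[(Y^TY)^{-1}\big]_{ii}\le\frac{100\,m\,\omega}{m-n-1}.$$

Let $c_j$ be the $j$th column of the upper triangular matrix $W\hat R^{-1}$. Applying the last bound to $U_k$ gives

$$\gamma_k:=\sum_{j\le k}\mathbb E|c_j|^2\le\frac{100\,m\,\omega}{m-k-1},\qquad 1\le k\le n. \tag{3.9}$$

**Step 5: The cross term.** Put $\theta_k=1-k/m$. Gaussian integration by parts, carried out in appendix B, gives the identity

$$\mathbb E\langle Q,GW\rangle=\sum_k\theta_k\,\mathbb E\langle w_k,c_k\rangle. \tag{3.10}$$

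The weights $\theta_k$ offset the growth in (3.9). Since $m-k\ge3$, we have $\theta_k\gamma_k\le150\,\omega$. Also, $\theta_k^2-\theta_{k+1}^2\le2\theta_k/m$. Summation by parts gives

$$\sum_k\theta_k^2\,\mathbb E|c_k|^2=\sum_{k<n}(\theta_k^2-\theta_{k+1}^2)\gamma_k+\theta_n^2\gamma_n
\le150\,\omega\left(\frac{2n}m+\theta_n\right)\le300\,\omega .$$

By Cauchy–Schwarz and (3.2), $\mathbb E\langle Q,GW\rangle\le\sqrt{600}\,\omega\le25\,\omega$.

Inserting this bound, (3.3), (3.5) and (3.7) into (3.1) completes the five steps.

**Proposition 3.1.** *If $m\ge n+3$, perturbed Gram–Schmidt satisfies*

$$\mathbb E\|Q-U\|_F^2\le L\,\omega_0+318\,\omega\le(L+318)\,\omega(U)$$

*for every $U\in\mathcal M_{m\times n}$, where $\omega_0$ is defined in (3.7).*

### 3.3 Complications due to the Last Columns

If $m<n+3$, run perturbed Gram–Schmidt on the first $n'=\max(m-3,0)$ columns. Apply ordinary Gram–Schmidt steps to the remaining columns, of which there are at most three. By proposition 3.1, the first part costs at most $(L+318)\,\omega$ in expectation. Let $u_k^*$ be the $k$th column of $\tilde U_*$, so that $|u_k^*-u_k|\le\sqrt\omega$.

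If $\omega\ge1/4$, each remaining column costs at most $(2+\sqrt\omega)^2\le25\,\omega$.

If $\omega<1/4$, then $U_{n'}$ has no singular value at most $1/4$, so the first part costs at most $318\,\omega$ in expectation. Put $\Delta_k=\|Q_k-U_k\|_F^2$. For a remaining column $k$, the vector $u_k^*$ is orthogonal to the earlier columns of $\tilde U_*$, and hence

$$\alpha:=|Q_{k-1}^Tu_k^*|\le\sqrt{\Delta_{k-1}}+\sqrt\omega .$$

Some unit vector orthogonal to $Q_{k-1}$ lies at squared distance $2-2\sqrt{1-\alpha^2}\le2\alpha^2$ from $u_k^*$. The Gram–Schmidt choice is at least as close to $u_k$ as this vector. Therefore $|q_k-u_k|\le\sqrt2\,\alpha+\sqrt\omega$, and

$$\Delta_k\le5\Delta_{k-1}+12\,\omega .$$

After at most three such steps, the expected total is still an absolute constant times $\omega$. Combining both cases with theorem 2.3 gives our main result.

**Theorem 3.2 (Optimal randomized ratio).** *There is an absolute constant $C$ such that, for all $m\ge n\ge2$, the optimal ratio $\rho$ in (1.3) over randomized online rules satisfies*

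$$\ln\frac m{m-n+1}\ \le\ \rho\ \le\ \ln\frac m{m-n+1}+C .$$

Thus randomization reduces the ratio from about $2n$ to $\ln n+O(1)$ for square matrices, and to $O(1)$ for $m\ge2n$.

### 3.4 Generalization to an Arbitrary Target

Suppose that the outputs must satisfy $\tilde U^T\tilde U=\tilde P$, for an SPD matrix $\tilde P$ known in advance. We now take ratios with respect to $\min\{\|V-U\|_F^2:V^TV=\tilde P\}$.

**Corollary 3.3.** *If $\tilde P$ has condition number $\kappa$, there is a deterministic online rule of ratio at most $\kappa\big(n+\sqrt{n(n-1)}\big)$ and a randomized one of ratio at most $\kappa(L+C)$. For $\tilde P=\operatorname{diag}(1/\kappa,1,\dots,1)$, every deterministic rule has ratio at least $1+2\kappa(n-1)$, and every randomized rule has ratio at least $\kappa(L-1)$.*

*Proof.* Write $\tilde P=F^TF$ with $F$ upper triangular. Apply an orthonormalization rule of ratio $\rho$ to $UF^{-1}$ and output $QF$. Both multiplications can be done online. For any $V$ with $V^TV=\tilde P$, the matrix $VF^{-1}$ has orthonormal columns, so

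$$\mathbb E\|QF-U\|_F^2\le\|F\|_2^2\,\rho\,\|(V-U)F^{-1}\|_F^2\le\kappa\rho\,\|V-U\|_F^2 .$$

For the diagonal target, the outputs are $q_1/\sqrt\kappa,q_2,\dots,q_n$ with orthonormal $q_k$. If $u_1=0$ and the other inputs are orthonormal, the squared minimum correction is $1/\kappa$. The inputs $u_{k+1}=q_k$ force a deterministic rule to pay $1/\kappa+2(n-1)$. The random inputs of section 2.3 force an expected cost of at least $L-1$, by (2.3). ∎

## 4 Application to Column Reordering

We return to $\tilde P=I$ and assume that $U$ has full column rank. The columns may now be permuted before Gram–Schmidt, with each output compared to the column that produced it.

### 4.1 Isolating the Small Singular Values

If $\sigma_1\ge1/2$, every order has ratio at most $3$ by lemma 2.1. For the upper bounds, we may therefore assume that $K\ge1$ singular values are below $1/2$. Then $\omega\ge K/4\ge1/4$.

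Form $P'$ by replacing the corresponding $K$ eigenvalues of $P$ with $1$. Label the columns in the order of processing. Let $S_k$ and $S_k'$ be the Schur complements of $P$ and $P'$ after eliminating the first $k-1$ indices. Their leading entries are $r_k^2$ and $r_k'^2$.

The inverse of $S_k$ is a principal submatrix of $P^{-1}$, and likewise for $S_k'$. Moreover, $P^{-1}-P'^{-1}$ is positive semidefinite of rank $K$. Hence $S_k'-S_k$ is positive semidefinite of rank at most $K$. It is also dominated by a principal submatrix of $P'$, so its trace is at most the sum of the $K$ largest eigenvalues of $P'$. Using $\sigma^2\le2+2(\sigma-1)^2$, we get

$$\operatorname{tr}(S_k'-S_k)\le2K+2\omega\le10\,\omega. \tag{4.1}$$

Since $P'\succeq I/4$, lemma 2.1 and (2.1) give

$$\sum_k(r_k'-1)^2\le\operatorname{tr}P'+n-2\sum_kr_k'\le3\omega. \tag{4.2}$$

Finally, $r_k'\ge\max(r_k,1/2)$ implies $r_k'-r_k\le2(r_k'^2-r_k^2)$. Thus

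$$\|Q-U\|_F^2\le3\omega+4\Lambda,\qquad \Lambda=\sum_k(r_k'^2-r_k^2). \tag{4.3}$$

### 4.2 Random and Optimal Orders

**Theorem 4.1.** *For every full-rank $U$, Gram–Schmidt in a uniformly random column order satisfies*

$$\mathbb E\|Q-U\|_F^2\le(3+40H_n)\,\omega(U).$$

*Even if the best order is chosen for each $U$, the worst-case ratio over full-rank inputs is at least $H_n$.*

*Proof.* Given the first $k-1$ choices, $r_k'^2-r_k^2$ is a uniformly chosen diagonal entry of $S_k'-S_k$. By (4.1), $\mathbb E\Lambda\le10H_n\,\omega$, and (4.3) gives the upper bound.

For the lower bound, take $P=I-(t/n)\mathbf 1\mathbf 1^T$ with $0<t<1$, where $\mathbf 1$ is the all-ones vector. This matrix is invariant under reordering. As $t\to1$,

$$\omega\to1,\qquad P_{kk}\to1-\frac1n,\qquad r_k^2=\frac{n-tk}{n-t(k-1)}\to1-\frac1{n-k+1}.$$

By (2.1), the cost is at least $(1-r_n)^2+\sum_k(P_{kk}-r_k^2)$, which tends to $H_n$. ∎

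### 4.3 Column Pivoting

Column pivoting (Businger and Golub, 1965) selects a column with the largest residual, so that $r_k^2=\max_{l\ge k}(S_k)_{ll}$. Its ratio lies strictly between those of the given order and a random order as $n$ grows.

**Theorem 4.2.** *Over full-rank inputs, Gram–Schmidt with column pivoting has worst-case ratio $\Theta(n^{1/4})$, uniformly in $m\ge n$ and in the way ties are broken.*

*Proof.* **Upper bound.** Replacing $U$ by $U\oplus I$ preserves $\omega$. The added columns have residual $1$ and cost nothing, and they can be merged into any valid pivot order for $U$. We may therefore assume $n=N^2(N+1)^2/2$, where $N$ is at most a constant times the fourth root of the original $n$.

Split the pivot order into consecutive blocks $B_1,\dots,B_{2N}$ of sizes

$$(b_1,\dots,b_{2N})=(1,8,\dots,N^3,N^3,\dots,8,1),\qquad b_0=0 .$$

Put $x_l=r_l'^2-1$ and $X_i=\sum_{l\in B_i}x_l$. Since $|x_l|\le2|r_l'-1|+(r_l'-1)^2$ and $\omega\ge1/4$, (4.2) gives

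$$|x|\le2\sqrt{3\omega}+3\omega\le10\,\omega .$$

For $k\in B_i$ with $i<2N$, the pivot $r_k^2$ is at least the average of $(S_k)_{ll}$ over $l\in B_{i+1}$. Using (4.1) and $(S_k')_{ll}\ge r_l'^2$, we obtain

$$r_k^2-1\ge\frac{X_{i+1}-10\,\omega}{b_{i+1}} .$$

The last block has one element, for which $r_n^2-1\ge-1$. Summing over $k$ gives

$$\Lambda\le\sum_{i=1}^{2N}\frac{b_i-b_{i-1}}{b_i}X_i+10\,\omega\sum_{i<2N}\frac{b_i}{b_{i+1}}+1 .$$

We have $b_i/b_{i+1}\le8$ and $|b_i-b_{i-1}|\le7b_i^{2/3}$. By Cauchy–Schwarz, the first sum is at most

$$|x|\Big(\sum_i\frac{(b_i-b_{i-1})^2}{b_i}\Big)^{1/2}\le7\sqrt{N(N+1)}\,|x|\le100N\omega .$$

Hence $\Lambda\le(260N+4)\,\omega$, and (4.3) proves the upper bound.

**Lower bound.** As in the example of Kahan (1966), we scale the columns so that pivoting keeps a poor order. For $n\ge16$, set

$$\eta=n^{-3/4},\qquad v_l=\sqrt{\eta(1-\eta)^{l-1}},\qquad \delta_l=(1-2\eta^2)^l,\qquad D=\operatorname{diag}(\sqrt{\delta_l}).$$

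Let $U=(I-vv^T)^{1/2}D$, with zero rows appended if $m>n$. Since $|v|<1$, it has full rank. Eliminating the first $k-1$ columns leaves

$$(S_k)_{ll}=\delta_l\big(1-\eta(1-\eta)^{l-k}\big),\qquad l\ge k .$$

When $l$ increases by one, the factor in parentheses grows by a factor of at most $1+2\eta^2$, while $\delta_l$ is multiplied by $1-2\eta^2$. These diagonal entries are thus strictly decreasing in $l$, and pivoting keeps the given order.

We have $1\ge\delta_l\ge1-2n^{-1/2}\ge1/2$ and $v_k^2\le\eta$. By (2.1),

$$\|Q-U\|_F^2\ge\sum_k\delta_k(\eta-v_k^2)\ge\tfrac12(n^{1/4}-1).$$

On the other hand,

$$\sqrt\omega\le\|(I-vv^T)^{1/2}-I\|_F+\|D-I\|_F\le1+2 .$$

The ratio is therefore at least $(n^{1/4}-1)/18$. ∎

## 5 Conclusions

We have determined the price of orthonormalizing one column at a time. Gram–Schmidt is exactly optimal among deterministic online rules. For inputs fixed in advance, perturbed Gram–Schmidt is optimal among randomized rules up to an additive constant, and its ratio stays bounded for tall matrices. When reordering is allowed, column pivoting has a polynomial worst-case ratio, whereas a random order has a logarithmic one.

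We have not determined the additive constant in theorem 3.2 or the leading constants in section 4. Our constants are not optimized, so the randomized guarantee improves on the deterministic one only for large $n$. Rounding errors are outside our analysis.

## Appendix A: Moments of a Shifted Gaussian

Let $g\sim\mathcal N(0,\nu I_d)$ with $d\ge4$ and $\nu>0$, and let $\mu\in\mathbb R^d$. Then

$$\mathbb E\ln|\mu+g|^2\ge\max\{\ln|\mu|^2,\ \mathbb E\ln|g|^2\},\qquad
\mathbb E\ln|g|^2\ge\ln\big((d-2)\nu\big), \tag{A.1}$$

$$\mathbb E|\mu+g|^{-2}\le\min\left\{|\mu|^{-2},\ \frac1{(d-2)\nu}\right\}. \tag{A.2}$$

To see this, condition on $|g|=t$. The mean of a radial function over the sphere of radius $t$ centered at $\mu$ is symmetric in $t$ and $|\mu|$. For $d\ge4$, the function $\ln|x|^2$ is subharmonic and $|x|^{-2}$ is superharmonic. The mean value inequalities therefore compare these spherical means with the values at both $|\mu|$ and $t$. It remains to use $\mathbb E|g|^{-2}=1/((d-2)\nu)$ and, for the last bound in (A.1), Jensen's inequality. The bounds involving $\mu$ alone hold trivially for $\nu=0$.

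## Appendix B: Computing the Divergence of the QR Factor

Here we prove (3.10) by Gaussian integration by parts (Stein, 1981). Let a dot denote a directional derivative at a full-rank $\hat U$, and put $J=\dot{\hat U}\hat R^{-1}$. Differentiating $\hat U=Q\hat R$ and $Q^TQ=I$ gives

$$\dot q_k=(I-Q_kQ_k^T)Je_k-\sum_{j<k}q_j\,(q_k^TJe_j). \tag{B.1}$$

Integration by parts is justified as follows. By (3.4), after the noiseless columns of $Y$ are projected out, the remaining matrix is a surjective affine function of $G$. Hence the set of $G$ for which $\hat U$ loses rank is either empty or algebraic of codimension $d\ge4$. Almost every line parallel to a coordinate axis avoids this set, and $Q$ is smooth and bounded along such lines. Its derivatives are integrable by (B.1) and (3.8).

We may therefore write

$$\mathbb E\langle q_k,Gw_k\rangle=\frac1m\sum_{i=1}^m\mathbb E\big[e_i^T\dot q_k^{(i)}\big],$$

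where $\dot q_k^{(i)}$ is the derivative in the direction $\dot G=e_iw_k^T$. In this direction, $Je_j=\langle w_k,c_j\rangle e_i$. Substituting into (B.1) and summing over $i$ gives

$$\sum_ie_i^T\dot q_k^{(i)}=(m-k)\langle w_k,c_k\rangle-\sum_{j<k}\langle q_j,q_k\rangle\langle w_k,c_j\rangle=(m-k)\langle w_k,c_k\rangle .$$

Summing over $k$ proves (3.10).

## Bibliography

Balabanov, O. and Grigori, L. (2022). Randomized Gram–Schmidt Process with Application to GMRES. *SIAM Journal on Scientific Computing*, 44(3):A1450–A1474.

Businger, P. and Golub, G. H. (1965). Linear Least Squares Solutions by Householder Transformations. *Numerische Mathematik*, 7:269–276.

Chandrasekaran, S. and Ipsen, I. C. F. (1994). Backward Errors for Eigenvalue and Singular Value Decompositions. *Numerische Mathematik*, 68(2):215–223.

Fan, K. and Hoffman, A. J. (1955). Some Metric Inequalities in the Space of Matrices. *Proceedings of the American Mathematical Society*, 6:111–116.

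Higham, D. J. (1997). Time-Stepping and Preserving Orthonormality. *BIT Numerical Mathematics*, 37(1):24–36.

Kahan, W. (1966). Numerical Linear Algebra. *Canadian Mathematical Bulletin*, 9:757–801.

Kalyanasundaram, B. and Pruhs, K. (1993). Online Weighted Matching. *Journal of Algorithms*, 14(3):478–488.

Khuller, S., Mitchell, S. G., and Vazirani, V. V. (1994). On-Line Algorithms for Weighted Bipartite Matching and Stable Marriages. *Theoretical Computer Science*, 127(2):255–267.

Kober, H. (1958). On the Arithmetic and Geometric Means and on Hölder's Inequality. *Proceedings of the American Mathematical Society*, 9:452–459.

Li, G. and Gu, Y. (2017). Approximation of Gram-Schmidt Orthogonalization by Data Matrix. arXiv:1701.00711.

Lin, J. (2020). *Minimum-Correction Second-Moment Matching: Theory, Algorithms and Applications*. Master's thesis, Massachusetts Institute of Technology.

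Meyerson, A., Nanavati, A., and Poplawski, L. (2006). Randomized Online Algorithms for Minimum Metric Bipartite Matching. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, pages 954–959.

Sankar, A., Spielman, D. A., and Teng, S.-H. (2006). Smoothed Analysis of the Condition Numbers and Growth Factors of Matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2):446–476.

Stein, C. M. (1981). Estimation of the Mean of a Multivariate Normal Distribution. *Annals of Statistics*, 9(6):1135–1151.

Sun, J.-G. (1995). A Note on Backward Perturbations for the Hermitian Eigenvalue Problem. *BIT Numerical Mathematics*, 35:385–393.

Talagrand, M. (1996). Transportation Cost for Gaussian and Other Product Measures. *Geometric and Functional Analysis*, 6(3):587–600.
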